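# A Note on the Last Steps of Simulated Annealing

Claude

*Autonomous unpublished manuscript*

Nolte and Schrader showed that lazy Simulated Annealing on a finite connected graph, cooled logarithmically with a large enough constant, is within $\chi^2$-distance $O(1/\sqrt t)$ of the current Gibbs distribution at time $t$. We give a short, self-contained proof. Each of the last $t^{1/4}$ transition matrices is bounded, entry by entry, by a factor close to one times the final matrix. Hence only one temperature has to be analysed, and no recursion is needed. Under the same assumptions, the proof also bounds the probability of every single configuration from above.

## 1 Introduction

Simulated Annealing, proposed by KIRKPATRICK ET AL. [7], is a local search that accepts a deterioration with a probability that shrinks over time. We study it in the model of NOLTE and SCHRADER [11].

Let $\Omega$ be a finite set of at least two configurations, $c:\Omega\to\mathbb R_+$ a cost function with maximum $c_{\max}$, and $\Omega_{\min}$ the set of global minima. Moves are proposed by a symmetric, irreducible stochastic matrix $q$ with $q_{ff}\ge 1/2$ for all $f$. In [11], an off-diagonal entry $q_{fg}$ is $\alpha/2$ for neighbours and $0$ otherwise.

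The cooling schedule is $T_t=\gamma/\ln t$ with $\gamma>0$. Step $t$ therefore has the transition probabilities

$$p^{(t)}_{fg}=q_{fg}\min\{1,\,t^{(c(f)-c(g))/\gamma}\}\quad(f\ne g),\qquad p^{(t)}_{ff}=1-\sum_{g\ne f}p^{(t)}_{fg}.$$

The distribution of the chain is the row vector $P(t)=P(t-1)p^{(t)}$, where $P(1)$ is arbitrary. We compare it with the Gibbs distribution

$$\pi(t)_f=\frac{t^{-c(f)/\gamma}}{Z_t},\qquad Z_t=\sum_g t^{-c(g)/\gamma},$$

which tends to the uniform distribution $\pi^*$ on $\Omega_{\min}$. As in [11], we write $\|x\|_t=\sum_f x_f^2/\pi(t)_f$, without a square root.

Let $1-\lambda$ be the second largest eigenvalue of $q$. Our assumptions give $0<\lambda\le1$. By the spectral theorem, every $h\in\mathbb R^\Omega$ with arithmetic mean $\bar h$ satisfies

$$\frac12\sum_{f,g}q_{fg}(h_f-h_g)^2\ \ge\ \lambda\sum_f(h_f-\bar h)^2. \tag{1}$$

HAJEK [3] characterized the schedules under which the chain concentrates on $\Omega_{\min}$, and MITRA ET AL. [10] gave finite time bounds. Spectral methods were used by HOLLEY and STROOCK [6] and by DESAI and RAO [2], among others. Recently HE ET AL. [4] analysed annealing by discrete optimal transport.

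The main theorem of NOLTE and SCHRADER [11, Theorem 1], proved there for $\gamma=48c_{\max}$, is the estimate

$$\|P(t+1)-\pi(t+1)\|_{t+1}\le \frac{c(G)}{\sqrt t}\qquad\text{for all sufficiently large }t, \tag{2}$$

with a constant $c(G)$ that depends on the instance. Their proof follows the error from step to step. At every step it weighs a contraction, taken from Mihail's conductance theorem, against the change of the norm and the drift of $\pi(t)$. The resulting recursion is solved by an induction with two cases. The tracking theorem of COSTA ET AL. [1, Theorem 4] is built from the same three quantities.

We prove (2) for every $\gamma\ge16c_{\max}$ by discarding all but the last few steps and replacing these by steps at the final temperature. The change of norm, the drift and the induction then do not arise. The only outside tool in the proof is the spectral theorem for symmetric matrices.

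The closest earlier argument that we know is the adiabatic theorem of KOVCHEGOV [8], and the idea of freezing the last steps is already there. For a linear interpolation between two chains, he bounds the last matrices from *below* by multiples of the final one and obtains a total variation estimate. Such a bound leaves a remainder that may sit on improbable configurations, where $\|\cdot\|_t$ weights it heavily. Our observation is that the annealing matrices can be bounded from *above*, and that an upper bound controls $\|\cdot\|_t$ directly.

## 2 Convergence Bounds

We prove (2) in the following sharper form.

**Theorem 1** *Let $\gamma\ge16c_{\max}$ and $t\ge(2/\lambda)^8$. For every initial distribution, the chain of Section 1 satisfies*

$$\|P(t)-\pi(t)\|_t\ \le\ \max_f\frac{P(t)_f}{\pi(t)_f}-1\ \le\ \frac1{\sqrt t}+|\Omega|\,e^{-t^{1/16}}. \tag{3}$$

*In particular, (2) holds for all these $t$ with $c(G)=6000\,|\Omega|$, and for all sufficiently large $t$ with $c(G)=2$.*

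The argument has two parts: a reduction to one temperature, and a lemma about that temperature. The lemma is standard. It combines a comparison of Dirichlet forms, as in HOLLEY and STROOCK [5], with the usual eigenvalue bound (see [9, Chapters 12 and 13]). We include its proof.

*Proof:* Fix $t$ and note that $t\ge256$. Put $p=p^{(t)}$, $\pi=\pi(t)$, $u=t^{1/16}$ and $k=\lceil t^{1/4}\rceil$. The first inequality in (3) holds because

$$\|P(t)-\pi\|_t=\sum_f P(t)_f\,\frac{P(t)_f}{\pi_f}-1$$

and an average is at most the maximum.

For the second, let $2\le s\le t$. By the definition of the transition probabilities,

$$p_{fg}\le p^{(s)}_{fg}\le(t/s)^{1/16}\,p_{fg}\qquad(f\ne g).$$

The left inequality implies $p^{(s)}_{ff}\le p_{ff}$, so the right one holds on the diagonal too. Applying it to each factor of $P(t)=P(t-k)\,p^{(t-k+1)}\cdots p^{(t)}$, we obtain, entry by entry,

$$P(t)\ \le\ \prod_{i=0}^{k-1}\Big(1-\frac it\Big)^{-1/16}\,P(t-k)\,p^k\ \le\ \Big(1+\frac1{\sqrt t}\Big)P(t-k)\,p^k. \tag{4}$$

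Here we used $\prod_{i<k}(1-i/t)\ge1-k(k-1)/(2t)\ge1-1/\sqrt t$, and $(1-x)^{-1/16}\le1+x$ for $0\le x\le1/2$. Only the homogeneous chain $p$ is left.

**Lemma 2** *For every distribution $\mu$, every $f\in\Omega$ and every integer $j\ge0$,*

$$\frac{(\mu p^j)_f}{\pi_f}\le1+u\,|\Omega|\,e^{-j\lambda/u}.$$

*Proof:* All weights $t^{-c(f)/\gamma}$ lie in $[1/u,1]$. Hence, for $f\ne g$,

$$\frac1{u|\Omega|}\le\pi_f\le\frac1{Z_t},\qquad \pi_fp_{fg}=q_{fg}\min\{\pi_f,\pi_g\}\ge\frac{q_{fg}}{uZ_t}.$$

Since $\pi_fp_{fg}$ is symmetric, $p$ is self-adjoint for $\langle x,y\rangle=\sum_f\pi_fx_fy_f$. Its eigenvalues are nonnegative, because $2p-I$ is stochastic. If $\langle h,1\rangle=0$, then (1) gives

$$\langle h,(I-p)h\rangle=\frac12\sum_{f,g}\pi_fp_{fg}(h_f-h_g)^2\ \ge\ \frac\lambda u\sum_f\pi_f(h_f-\bar h)^2\ \ge\ \frac\lambda u\langle h,h\rangle.$$

So the eigenvalues of $p$ on the orthogonal complement of the constants lie in $[0,1-\lambda/u]$, and for such $h$

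$$\langle p^jh,p^jh\rangle\le e^{-2j\lambda/u}\langle h,h\rangle. \tag{5}$$

Take $h_f=\mu_f/\pi_f-1$. Then $\langle h,1\rangle=0$ and $\langle h,h\rangle\le\sum_f\mu_f^2/\pi_f\le u|\Omega|$. By reversibility, $(p^jh)_f=(\mu p^j)_f/\pi_f-1$. The left side of (5) is at least $(p^jh)_f^2/(u|\Omega|)$, and the lemma follows. $\square$

We apply the lemma with $\mu=P(t-k)$ and $j=k$. From $k\ge u^4$ and $\lambda\ge2/u^2$ we get $u\,e^{-k\lambda/u}\le u\,e^{-2u}\le e^{-u}/2$. Thus (4) yields

$$\frac{P(t)_f}{\pi_f}\le\Big(1+\frac1{\sqrt t}\Big)\Big(1+\frac{|\Omega|}2e^{-u}\Big)\le1+\frac1{\sqrt t}+|\Omega|e^{-u},$$

which is (3). The two values of $c(G)$ follow because $\sqrt t\,e^{-u}=u^8e^{-u}$ is at most $(8/e)^8<5700$ and tends to $0$. $\square$

This completes the proof of (2). The consequences drawn in [11] now follow quickly.

**Corollary 3** *If $\gamma\ge16c_{\max}$, then $P(t)\to\pi^*$.*

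*Proof:* We have $\sum_f(P(t)_f-\pi(t)_f)^2\le\|P(t)-\pi(t)\|_t\to0$ and $\pi(t)\to\pi^*$. $\square$

The finite time bounds of [11] are expressed through the conductance

$$\Phi=\min_{0<|A|\le|\Omega|/2}\ \frac1{|A|}\sum_{f\in A,\;g\notin A}q_{fg}\ \le\ \frac12 .$$

To translate our result, we use the discrete Cheeger inequality $\lambda\ge\Phi^2/2$ of SINCLAIR and JERRUM [12]. It shows that Theorem 1 applies whenever $t\ge(2/\Phi)^{16}$. This includes the whole range $t\ge t_0=(2/\Phi^2)^{16}$ treated in [11]. The explicit estimate of $c(G)$ used there is $256\,\Phi^{-16}|\Omega|(t_0+1)^{1/48}$, which is larger than $6000\,|\Omega|$.

**Proposition 4** *Let $\gamma\ge16c_{\max}$ and $\epsilon>0$. Suppose that $c$ is not constant, and let $\delta$ be the gap between its two smallest values. Then*

$$t\ge\max\Big\{\Big(\frac2\Phi\Big)^{16},\ \Big(\frac{4|\Omega|}\epsilon\Big)^{\gamma/\delta}\Big\}\quad\Rightarrow\quad\sum_f|P(t)_f-\pi^*_f|\le\epsilon.$$

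*Proof:* Let $\eta$ be the right side of (3) and $u=t^{1/16}$. Since $|\Omega|\ge2$ and $\delta/\gamma\le1/16$,

$$\eta\le\frac1u+\frac{|\Omega|}{2u}\le|\Omega|\,t^{-\delta/\gamma}.$$

Keeping only the global minima in $Z_t$ shows that $\pi(t)_f\le\pi^*_f+t^{-\delta/\gamma}$. Hence (3) gives $P(t)_f-\pi^*_f\le\eta\,\pi(t)_f+t^{-\delta/\gamma}$. The positive and negative parts of $P(t)-\pi^*$ have equal mass, so

$$\sum_f|P(t)_f-\pi^*_f|\le2\eta+2|\Omega|t^{-\delta/\gamma}\le4|\Omega|t^{-\delta/\gamma}\le\epsilon.\qquad\square$$

Consider the example of [11], the travelling salesman problem on $m$ cities with distances in $\{1,2\}$ and 2-opt moves, and assume that not all tours have the same length. Here $|\Omega|\le m!$, $c_{\max}\le2m$ and $\delta\ge1$. Connectedness alone gives $\Phi\ge\alpha/|\Omega|\ge1/(m^2\,m!)$. With $\gamma=32m$ and $\epsilon\le1$, Proposition 4 therefore applies from $t=(4\,m!/\epsilon)^{32m}$ on.

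## 3 Concluding remarks

The proof of Theorem 1 uses nothing about the chain before time $t-k$, so its constants do not depend on the start. The auxiliary Lemma 2 of [11] also records the benefit of a good start: it gives $c(G)=\max\{25,\sqrt{t_0}\,x_{t_0+1}\}$ for $t\ge t_0$, where $x_t=\|P(t)-\pi(t)\|_t$ and $t_0$ is rounded up to an integer. This refinement is not needed above, but a shortened form of their induction recovers it from (5).

Let $\gamma\ge16c_{\max}$ and $t>t_0$, and suppose that $x_t\le C/\sqrt{t-1}$ with $C\ge1$. Since $Z_{t+1}\le Z_t$, we have $\pi(t)\le(1+1/t)\,\pi(t+1)$, and therefore $1+\|P(t)-\pi(t+1)\|_{t+1}\le(1+1/t)(1+x_t)$. Moreover $\lambda(t+1)^{-1/16}\ge2/\sqrt t$. So (5) at time $t+1$ with $j=1$ gives

$$x_{t+1}\le e^{-4/\sqrt t}\Big(x_t+\frac{1+x_t}t\Big)\le e^{-4/\sqrt t}\Big(1+\frac2{\sqrt t}\Big)\frac C{\sqrt{t-1}}\le\frac C{\sqrt t}.$$

This proves their bound with $1$ in place of $25$.

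The constant $16$ was chosen to keep the arithmetic short, and we make no claim about the faster schedules admitted by HAJEK's criterion [3]. As in [11], the number of steps in Proposition 4 exceeds $|\Omega|$, so the bound describes the convergence of the method without making it competitive with enumeration.

## References

[1] Costa, P.C.S.; Morales, M.E.S.; An, D.; Kristjuhan, K.: *Adiabatic tracking and geometric schedules for classical and quantum Gibbs-state preparation*, arXiv:2610.06268, 2026

[2] Desai, M.P.; Rao, V.B.: *Finite-Time Behavior of Slowly Cooled Annealing Chains*, Probability in the Engineering and Informational Sciences 11, 1997

[3] Hajek, B.: *Cooling Schedules for Optimal Annealing*, Mathematics of Operations Research 13, 1988

[4] He, Y.; Jiang, T.; Lei, Z.; Wang, S.; Zhang, C.: *Understanding Simulated Annealing: from Weak Poincaré Inequalities to a Discrete Optimal Transport Framework*, arXiv:2605.05877, 2026

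[5] Holley, R.; Stroock, D.: *Logarithmic Sobolev inequalities and stochastic Ising models*, J. Statist. Phys. 46, 1987

[6] Holley, R.; Stroock, D.: *Simulated annealing via Sobolev inequalities*, Comm. Math. Phys. 115, 1988

[7] Kirkpatrick, S.; Gelatt, C.D.; Vecchi, M.P.: *Optimization by Simulated Annealing*, Science 220, 1983

[8] Kovchegov, Y.: *A note on adiabatic theorem for Markov chains and adiabatic quantum computation*, arXiv:0901.4954, 2009

[9] Levin, D.A.; Peres, Y.: *Markov Chains and Mixing Times*, second edition, American Mathematical Society, 2017

[10] Mitra, D.; Romeo, F.; Sangiovanni-Vincentelli, A.L.: *Convergence and Finite Time Behaviour of Simulated Annealing*, Adv. Appl. Prob. 18, 1986

[11] Nolte, A.; Schrader, R.: *A Note on the Finite Time Behaviour of Simulated Annealing*, Mathematics of Operations Research 25, 476–484, 2000 (statements numbered as in the revised version of March 1999)

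[12] Sinclair, A.; Jerrum, M.: *Approximate counting, uniform generation and rapidly mixing Markov chains*, Information and Computation 82, 1989
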